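# Simulator Calibration under Covariate Shift without Regularity in the Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

We study importance-weighted least squares calibration of a misspecified simulator whose dependence on its parameter is arbitrary: it may be discontinuous, non-identifiable and infinite dimensional. We assume known bounded importance weights, noise with bounded fourth moments, simulator outputs in a ball of the RKHS of a bounded kernel, and a bounded real system containing a Gaussian process discrepancy. Let $K$ and $C$ be the integral operators of the output kernel and the discrepancy covariance. We prove that the excess test error is $O_p(\Lambda_n/n)$, where $\Lambda_n^2=\mathrm{tr}[K(C+n^{-1})^{-1}]$.

If $\Lambda_n$ is bounded, then for almost every discrepancy the optimal output is unique, the calibrated output is $\sqrt n$-consistent with a possibly degenerate Gaussian limit, and a derivative-free bootstrap is consistent. For kernels with common eigenfunctions the condition is sharp: when it fails, some simulator admits no $\sqrt n$-consistent estimator. In the periodic Sobolev scale in dimension $d$, it says that the outputs have more than $d$ derivatives beyond those of the discrepancy. Strictly below this threshold, our rate is optimal in the worst case over simulators.

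## 1 Introduction

A computer simulator $r(x,\theta)$ is used to predict the response $R(x)$ of a real system. Calibration chooses the parameter $\theta$ from noisy observations of $R$. Under *covariate shift*, the observed inputs follow a distribution $q_0$ and predictions are needed under another distribution $q_1$. Since no parameter reproduces $R$ exactly, the best parameter depends on $q_1$, and the usual remedy is to weight the squared errors by the density ratio (Shimodaira, 2000).

Kisamori, Kanagawa and Yamazaki (2020) brought this remedy to black-box simulators, such as production models built from branching rules. Their target is a posterior on the minimizers of the weighted empirical error, which they assume all give the same outputs. Its intended property is that these parameters predict well under $q_1$. Their analysis keeps the observed data fixed and does not address this property. We ask how well such parameters predict, and whether the error can be quantified.

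The first difficulty is that classical theory does not apply. Limit theorems for misspecified least squares and for calibration (White, 1981; Shimodaira, 2000; Tuo and Wu, 2015; Wong et al., 2017) rest on a Taylor expansion in $\theta$. For example, Tuo and Wu assume a unique interior optimum, two continuous derivatives and an invertible Hessian. A black-box simulator need have none of these.

The second difficulty is that the set of outputs is not convex. Even with two parameter values, the worst-case excess error has order $n^{-1/2}$ (cf. Lee et al., 1998). Mendelson (2008) obtains fast rates for non-convex classes when $R$ is suitably far from the functions having several best approximations. Whether a real system satisfies such a condition is a separate question.

We show that misspecification itself removes both difficulties. Following Kennedy and O'Hagan (2001), we let $R$ contain a Gaussian process discrepancy. The calibration method does not use this model, which serves only to say which systems are typical. We require the outputs to lie in an RKHS ball as functions of $x$, and require nothing of their dependence on $\theta$. With bounded weights and the other conditions of Sec. 2, we obtain:

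- **A finite-sample bound** of order $\Lambda_n/n$ on the excess test error (Theorem 1).
- **The classical limit theory**, for almost every discrepancy, when $\Lambda_n$ is bounded. This includes uniqueness, a sandwich covariance, a weighted chi-square law for the excess error, and the bootstrap (Theorems 2 and 3).
- **Lower bounds for all estimators.** Boundedness of $\Lambda_n$ is necessary when the kernels share eigenfunctions, and the rate is optimal in the periodic Sobolev scale strictly below the threshold (Theorem 4).

The closest geometric precedent is Asplund's (1973) theorem that the nearest-point map of a closed subset of $\mathbb R^N$ is differentiable almost everywhere. It follows from Alexandrov's (1939) theorem on convex functions, whose direct extension to Hilbert spaces is false; see Bogachev and Goldys (2006) and Wang (2026) for negative and positive results. Here there is a further obstacle: sampling error behaves like white noise, so it does not lie in the Hilbert space at all.

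Related uses of random perturbation include the uniqueness of Gaussian maximizers (Kim and Pollard, 1990), smoothed analysis (Spielman and Teng, 2004) and Gaussian smoothing in online learning (Abernethy et al., 2014). Our two main tools are a maximal inequality for white-noise perturbations and a comparison of empirical and population norms that loses no logarithm.

Sec. 2 gives the setting and Sec. 3 the methods covered. Sec. 4 states the results and Sec. 5 gives examples. All proofs are in the Appendix.

## 2 Background

### 2.1 Calibration under Covariate Shift

Let $q_0,q_1$ be probability measures on a Borel set $\mathcal X\subset\mathbb R^d$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(q_1)$. Fix a constant $B<\infty$.

**Assumption 1.** The weight $\beta=dq_1/dq_0$ exists, is known, and satisfies $\beta\le B$. Given $R$, the pairs $(X_j,Y_j)_{j=1}^n$ are i.i.d., with $X_j\sim q_0$ and
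$$Y_j=R(X_j)+e_j,\qquad \mathbb E[e_j\mid X_j]=0,\qquad \mathbb E[e_j^4\mid X_j]\le B.$$

The test error of a function $r$ and its weighted empirical error are
$$L(r)=\|R-r\|^2,\qquad L_n(r)=\frac1n\sum_{j=1}^n\beta(X_j)\,(Y_j-r(X_j))^2 .$$

### 2.2 Simulator Outputs and Model Discrepancy

The parameter space $\Theta$ is any nonempty set.

**Assumption 2.** There is a measurable kernel $k$, with $k(x,x)\le B$ and separable RKHS $\mathcal H_k$, such that $\|r(\cdot,\theta)\|_{\mathcal H_k}\le1$ for all $\theta\in\Theta$.

**Assumption 3.** $R=R_0+\delta$, where $R_0$ is a fixed bounded measurable function and $\delta$ is a centered measurable Gaussian process with bounded paths. Its covariance $c$ satisfies $c(x,x)\le B$.

Let $K$ and $C$ be the integral operators of $k$ and $c$ on $L^2(q_1)$. Define
$$\Lambda_n^2=\mathrm{tr}\big[K(C+n^{-1})^{-1}\big],\qquad \Lambda=\lim_{n\to\infty}\Lambda_n\in[0,\infty].\tag{1}$$

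Let $(b_l)$ be an orthonormal basis of $\mathcal H_k$, and let $\mathcal H_c$ be the RKHS of $c$. The variational formula for ridge regression gives
$$\Lambda_n^2=\sum_l\inf_{u\in\mathcal H_c}\big\{\|u\|_{\mathcal H_c}^2+n\|b_l-u\|^2\big\}.\tag{2}$$
In particular, if $\mathcal H_k$ embeds in $\mathcal H_c$ by a Hilbert–Schmidt map, then $\Lambda<\infty$ for every $q_1$.

**The periodic Sobolev setting.** Let $(\psi_i)_{i\geq 1}$ be the real Fourier basis of $[0,1]^d$, ordered by frequency. For $s>d/2$ and $\nu>0$, put
$$k=\sum_i i^{-2s/d}\,\psi_i\otimes\psi_i,\qquad c=\sum_i i^{-2\nu/d-1}\,\psi_i\otimes\psi_i .\tag{3}$$
The outputs then lie in a Sobolev ball of order $s$, and $\delta$ is a periodic analogue of a Matérn process of smoothness $\nu$.

## 3 Calibration Methods

### 3.1 Target Output

Let $S$ be the closure of $\{r(\cdot,\theta):\theta\in\Theta\}$ in $L^2(q_1)$. It is compact because $\mathrm{tr}\,K\le B$. The target is a minimizer $r^\circ$ of $L$ over $S$. We work with outputs because the parameter need not be identifiable.

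### 3.2 Calibration with a Weighted Loss

A *calibrator with tolerance $\kappa$* is any measurable, possibly randomized, choice of an output $\hat r_n=r(\cdot,\hat\theta_n)$ satisfying
$$L_n(\hat r_n)\le\inf_{\theta\in\Theta}L_n(r(\cdot,\theta))+\kappa .\tag{4}$$

Take $\Theta$ to be the support of a prior. A draw from any distribution on the exact minimizers, such as the target posterior of Kisamori et al. (2020), has $\kappa=0$. Rejection ABC satisfies (4) when its acceptance threshold is within $\kappa$ of the infimum.

We do not use the convergence theorem of Kisamori et al. for Kernel ABC. Its Assumption 1 requires the orthogonal projection of one Gaussian feature vector to be another. Both have norm one, so they must coincide. That assumption therefore holds only when the observations lie in the support of the simulated outputs.

### 3.3 Resampling the Weights

Let $U_1,\dots,U_n$ be i.i.d. uniform on $\{0,2\}$ and independent of the data. Let $\hat r_n^U$ be a calibrator computed with the weights $U_j\beta(X_j)$. This multiplier bootstrap needs no derivatives of the simulator.

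## 4 Theoretical Analysis

Assumptions 1–3 hold throughout. Let $c_1^2\ge c_2^2\ge\cdots$ be the positive eigenvalues of $C$, with orthonormal eigenfunctions $\varphi_i$. Then $\delta=\sum_ic_i\xi_i\varphi_i$ in $L^2(q_1)$, where the $\xi_i$ are i.i.d. standard normal.

Put $a_i^2=\langle\varphi_i,K\varphi_i\rangle$. For a set $I$ of indices, define
$$f_I=\sum_{i\in I}\langle f,\varphi_i\rangle\varphi_i,\qquad \tau_I^2=\sum_{i\in I}\frac{a_i^2}{c_i^2}.$$

### 4.1 Best Approximation under White Noise

Minimizing $\|f-r\|^2$ over $r\in S$ amounts to computing the convex function
$$\Phi(f)=\max_{r\in S}\big\{\langle f,r\rangle-\tfrac12\|r\|^2\big\}.$$
This function is 1-Lipschitz for the Hilbert seminorm
$$|f|_*=\sup_{\|v\|_{\mathcal H_k}\le1}\langle f,v\rangle ,$$
so it extends to the corresponding completion.

Let $(g_i)$ be i.i.d. standard normal variables, independent of $\delta$. Since $|\varphi_i|_*=a_i$ and $\sum_i a_i^2<\infty$, the white noise $g_I=\sum_{i\in I}g_i\varphi_i$ converges in that completion. Define
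$$M_I=\sup_{\epsilon>0}\frac{\mathbb E_g\Phi(R+\epsilon g_I)-\Phi(R)}{\epsilon^2}.\tag{5}$$
At a kink of $\Phi$ this quantity can be infinite. The first result shows that the discrepancy avoids kinks at all scales at once.

**Lemma 1.** *If $I$ is a set of consecutive indices with $\tau_I<\infty$, then $\Pr(M_I>\lambda)\le20\tau_I/\lambda$ for all $\lambda>0$.*

### 4.2 Generalization Error

**Theorem 1.** *For each $n$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$ over $\delta$, every calibrator with deterministic tolerance $\kappa$ satisfies*
$$\mathbb E\big[L(\hat r_n)-L(r^\circ)\mid\delta\big]\le\frac{A\,\Lambda_n}{\alpha\,n}+2\kappa .$$
*Here $A$ depends only on $B$ and an upper bound for $\sup_x|R(x)|$.*

Since $\Lambda_n^2\le nB$, the rate is never slower than $n^{-1/2}$. It is $1/n$ when $\Lambda<\infty$. Neither the dimension of $\Theta$ nor the geometry of $S$ enters the bound.

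### 4.3 Asymptotic Normality

When $\Lambda<\infty$, analogues of the classical regularity conditions hold automatically.

**Theorem 2.** *Suppose $\Lambda<\infty$. There is a random variable $M$ with $\Pr(M>\lambda)\le20\Lambda/\lambda$ such that the following hold for almost every $\delta$.*

*(a) The minimizer $r^\circ$ is unique, and for all $r\in S$,*
$$\|r-r^\circ\|^2\le4\pi M\,\big(L(r)-L(r^\circ)\big).$$

*(b) There is a positive semidefinite operator $D$ on $L^2(q_1)$ with $\mathrm{tr}\,D\le2M$ and $D(R-r^\circ)=0$. As $\|h\|\to0$, every nearest point of $R+h$ in $S$ equals $r^\circ+Dh+o(\|h\|)$.*

Write $D(\cdot,\cdot)$ for the integral kernel of $D$. Let $\Sigma$ be the operator of multiplication by
$$\beta(x)\,\mathbb E[(Y-r^\circ(x))^2\mid X=x].$$

**Theorem 3.** *Suppose $\Lambda<\infty$. For almost every $\delta$, the following hold conditionally on $\delta$, for all calibrators with tolerance $o_p(1/n)$.*

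*(a) In $L^2(q_1)$,*
$$\hat r_n-r^\circ=\frac1n\sum_{j=1}^n\beta(X_j)\big(Y_j-r^\circ(X_j)\big)D(\cdot,X_j)+o_p(n^{-1/2}),$$
*and $\sqrt n(\hat r_n-r^\circ)$ converges in law to $N(0,D\Sigma D)$.*

*(b) The quantities $n(L(\hat r_n)-L(r^\circ))$ and $n(L_n(r^\circ)-L_n(\hat r_n))$ differ by $o_p(1)$. Both converge in law to $\sum_i\lambda_ig_i^2$, where the $\lambda_i$ are the eigenvalues of $D^{1/2}\Sigma D^{1/2}$.*

*(c) Given the data, the law of $\sqrt n(\hat r_n^U-\hat r_n)$ converges weakly, in probability, to $N(0,D\Sigma D)$.*

For a regular model with Jacobian $J$, the implicit function theorem gives $D=J(\frac12\nabla_\theta^2L)^{-1}J^*$. Part (a) is then the usual sandwich formula, and part (b) is the expansion behind Shimodaira's information criterion. In general $D$ may have infinite rank. It may also vanish, as it does for finite $\Theta$, and then the limits are degenerate.

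### 4.4 Lower Bounds

The conditions above cannot be improved, even in the absence of covariate shift.

**Theorem 4.** *Let $q_0=q_1$ and $R_0=0$, and let the noise be standard normal and independent of the inputs.*

*(a) Suppose $k=\sum_ia_i^2\varphi_i\otimes\varphi_i$ with all $a_i>0$, and $\Lambda=\infty$. There is a simulator satisfying Assumption 2, with $r^\circ$ almost surely unique, that has the following property. For every sequence of estimators $\tilde r_n$ and almost every $\delta$, the sequence $\sqrt n\|\tilde r_n-r^\circ\|$ is not bounded in probability.*

*(b) In the setting (3), let $q_1$ be uniform and $d/2<s<\nu+d$. There is $\gamma>0$ such that, for each $n$, some simulator satisfying Assumption 2 has*
$$\Pr\Big(L(r(\cdot,\tilde\theta_n))-L(r^\circ)\ge\gamma\,n^{-\frac{s+\nu}{2\nu+d}}\Big)\ge\gamma$$
*for every estimator $\tilde\theta_n$. The probability is over both $\delta$ and the data.*

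## 5 Examples and Limitations

**Sobolev outputs.** In the setting (3), let $q_1$ have a bounded density. Choose $u=b_l$ in (2) for $l\le n^{d/(2\nu+d)}$, and $u=0$ otherwise. This gives the following rates.

| Output smoothness | Bound $\Lambda_n/n$ | Conclusion |
|---|---|---|
| $s>\nu+d$ | $O(n^{-1})$ | Theorems 2 and 3 hold for every simulator |
| $s=\nu+d$ | $O(n^{-1}\sqrt{\log n})$ | $\sqrt n$-consistency can be impossible |
| $d/2<s<\nu+d$ | $O(n^{-(s+\nu)/(2\nu+d)})$ | The rate is optimal in the worst case |

The first row includes the case where $S$ is the whole Sobolev ball, whose well-specified minimax rate is the slower $n^{-2s/(2s+d)}$.

**Finitely many inputs.** Suppose $\mathcal X$ is finite, as when $x$ is a bounded number of products, and suppose $c$ is nonsingular. Then every bounded simulator satisfies Assumption 2 with $\Lambda<\infty$, whatever branching rules it contains. In this case the qualitative part of Theorem 2 is essentially Asplund's theorem.

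**Structural change.** The function $R_0$ may have jumps that the simulator does not model, as in the overloaded factory of Kisamori et al. (2020). The Gaussian component may have any positive amplitude, since rescaling $c$ does not affect whether $\Lambda$ is finite.

**Limitations.** The exceptional set of discrepancies depends on the simulator and on $q_1$, and the convergence in Theorem 3 is pointwise in $\delta$. We do not treat unbounded or estimated weights. We also do not bound the number of simulations needed to achieve (4), which would require assumptions on the dependence on $\theta$.

## References

- Abernethy, J., Lee, C., Sinha, A. and Tewari, A. (2014). Online linear optimization via smoothing. *COLT*.
- Alexandrov, A. D. (1939). Almost everywhere existence of the second differential of a convex function and some properties of convex surfaces connected with it. *Leningrad State Univ. Ann., Math. Ser.* 6.
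- Asplund, E. (1973). Differentiability of the metric projection in finite-dimensional Euclidean space. *Proc. Amer. Math. Soc.* 38.
- Bogachev, V. I. and Goldys, B. (2006). Second derivatives of convex functions in the sense of A. D. Aleksandrov on infinite-dimensional spaces with measure. *Math. Notes* 79.
- Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.
- Kennedy, M. C. and O'Hagan, A. (2001). Bayesian calibration of computer models. *J. R. Stat. Soc. B* 63.
- Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18.
- Kisamori, K., Kanagawa, M. and Yamazaki, K. (2020). Simulator calibration under covariate shift with kernels. *AISTATS*. arXiv:1809.08159.
- Krengel, U. (1985). *Ergodic Theorems*. de Gruyter.
- Lee, W. S., Bartlett, P. L. and Williamson, R. C. (1998). The importance of convexity in learning with squared loss. *IEEE Trans. Inform. Theory* 44.
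- Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
- Mendelson, S. (2008). Obtaining fast error rates in nonconvex situations. *J. Complexity* 24.
- Shimodaira, H. (2000). Improving predictive inference under covariate shift by weighting the log-likelihood function. *J. Statist. Plann. Inference* 90.
- Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms. *J. ACM* 51.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Tuo, R. and Wu, C. F. J. (2015). Efficient calibration for imperfect computer models. *Ann. Statist.* 43.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Wang, Z. (2026). Second-order differentiability of convex functions in infinite dimensions. arXiv:2612.00623.
- White, H. (1981). Consequences and detection of misspecified nonlinear regression models. *J. Amer. Statist. Assoc.* 76.
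- Wong, R. K. W., Storlie, C. B. and Lee, T. C. M. (2017). A frequentist approach to computer model calibration. *J. R. Stat. Soc. B* 79.

---

# Supplementary Materials

## A Proofs

We use the following known results.

- **(T1)** A convex function on $\mathbb R^N$ has a second-order Taylor expansion at Lebesgue-almost every point (Alexandrov, 1939).
- **(T2)** If a Markov operator $T$ preserves a probability measure and $u$ is integrable, then $\Pr(\sup_m m^{-1}\sum_{j=0}^{m-1}T^ju>\lambda)\le\mathbb Eu_+/\lambda$. This is Hopf's maximal inequality (Krengel, 1985, Ch. 1).
- **(T3)** Suppose two separable Gaussian processes have the same mean function, and each increment of the first has variance at most that of the second. Then the first has no larger expected supremum. This is the Sudakov–Fernique inequality (Chatterjee, 2005).
- **(T4)** For any event $E$, $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Tsybakov, 2009, Ch. 2).
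- **(T5)** Centered i.i.d. vectors with finite second moment in a separable Hilbert space satisfy the central limit theorem. After multiplication by independent random signs, the same limit holds conditionally on the vectors, in probability (van der Vaart and Wellner, 1996, Secs. 1.8 and 2.9).

**Versions.** By separability, functions in $\mathcal H_k$ that agree $q_1$-almost everywhere agree outside one fixed $q_1$-null set. Observations in any fixed $q_1$-null set almost surely have weight zero. We may therefore represent elements of $S$ by their minimum-norm versions in $\mathcal H_k$. Convergence in $S$ then implies pointwise convergence, so the infimum in (4) equals $\min_SL_n$.

We use the versions $\varphi_i(x)=\mathbb E[\delta(x)\xi_i]/c_i$. Bessel's inequality gives
$$\sum_ic_i^2\varphi_i(x)^2\le B.\tag{6}$$

**Notation.** Given $R$, fix a minimizer $r^\circ$ and put
$$V=S-r^\circ,\qquad\Gamma(v)=\tfrac12\big(L(r^\circ+v)-L(r^\circ)\big),$$
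$$\Psi(h)=\sup_{v\in V}\{\langle h,v\rangle-\Gamma(v)\}=\Phi(R+h)-\Phi(R)-\langle h,r^\circ\rangle .$$
The function $\Psi$ is convex and nonnegative. Each $v\in V$ has $\|v\|_{\mathcal H_k}\le2$. By (5),
$$\mathbb E_g\Psi(\epsilon g_I)\le M_I\epsilon^2\qquad(\epsilon>0).\tag{7}$$

We write $P$ for the law of one observation given $R$, and $P_n$ for the empirical measure. In Secs. A.2 and A.4, expectations are conditional on $R$. The constant $A$ may change from line to line.

### A.1 Proof of Lemma 1

Consider the Ornstein–Uhlenbeck semigroup $(T_t)$ that replaces $\xi_i$ by
$$e^{-t/c_i^2}\xi_i+(1-e^{-2t/c_i^2})^{1/2}g_i\qquad(i\in I)$$
and fixes the other coordinates. It preserves the law of $\xi$. For the integrable function $f(\xi)=\Phi(R_0+\delta)$,
$$T_tf=\mathbb E_g\Phi\Big(R-m_t+\sum_{i\in I}\sigma_ig_i\varphi_i\Big),$$
where
$$m_t=\sum_{i\in I}(1-e^{-t/c_i^2})c_i\xi_i\varphi_i,\qquad\sigma_i^2=c_i^2(1-e^{-2t/c_i^2}).$$

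**The drift.** The numbers $(1-e^{-t/c_i^2})c_i^2/t$ lie in $[0,1]$ and are nonincreasing in $i$. Summation by parts gives $|m_t|_*\le tW$ for all $t$, where
$$W=\sup_N\Big|\sum_{i\in I,\,i\le N}\xi_i\varphi_i/c_i\Big|_* .$$
Doob's $L^2$ inequality gives $\mathbb EW\le2\tau_I$.

**The maximal inequality.** Put $u_t=(T_tf-f)/t$. Jensen's inequality and the Lipschitz property give $u_t\ge-W$. Stationarity gives $\mathbb Eu_t=0$. Hence $\mathbb E(u_t)_+\le2\tau_I$.

The semigroup property gives $u_{mt}=m^{-1}\sum_{j=0}^{m-1}T_t^ju_t$. Apply (T2) with $t=2^{-l}$ and let $l\to\infty$. The supremum $u^*$ of $u_t$ over positive dyadic rationals then satisfies
$$\Pr(u^*>\lambda)\le2\tau_I/\lambda.$$

**Comparison with white noise.** Let $\epsilon^2=t/2$. Split $I$ into $I'=\{i\in I:c_i^2\ge t\}$ and $I''=I\setminus I'$.

On $I'$ we have $\sigma_i^2\ge(1-e^{-2})t\ge\epsilon^2$. Adding independent centered noise increases the expectation of a convex function, so
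$$\mathbb E_g\Phi(R+\epsilon g_{I'})\le T_tf+tW.$$
On $I''$ we have
$$\mathbb E|\epsilon g_{I''}|_*\le\epsilon\Big(\sum_{i\in I''}a_i^2\Big)^{1/2}\le t\tau_I .$$

Together with continuity in $\epsilon$, these bounds give $M_I\le2(u^*+W+\tau_I)$. Therefore
$$\Pr(M_I>\lambda)\le\Pr(u^*>\lambda/4)+\Pr(W+\tau_I>\lambda/4)\le\frac{8\tau_I+12\tau_I}{\lambda}.\qquad\square$$

### A.2 Proof of Theorem 1

Two lemmas transfer (7) from white noise to sampling error. For $f=\sum_if_i\varphi_i$, write $\|f\|_c^2=\sum_if_i^2/c_i^2$. When this is finite, the series for $f$ converges uniformly by (6).

**Lemma 2.** *Let $\omega$ be a function of one observation with $\mathbb E[\omega^2\mid X]\le A_0\beta(X)$. There is a data-dependent linear map $F_n$, with values in sequences, such that whenever $\|f\|_c<\infty$,*
$$|(P_n-P)[\omega f^2]|\le\|f\|\,\|F_nf\|_{\ell^2},\qquad\mathbb E\|F_nf\|_{\ell^2}^2\le\frac An\|f\|_c^2 .$$
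*If $\tau_I<\infty$, the Hilbert–Schmidt norm $\hat\tau_I$ of $v\mapsto F_nv_I$ on $\mathcal H_k$ satisfies $\mathbb E\hat\tau_I^2\le A\tau_I^2/n$. Here $A$ depends only on $A_0$ and $B$.*

*Proof.* For $p\ge0$, let
$$I_p=\{i:4^{-p-1}B<c_i^2\le4^{-p}B\}.$$
These finite sets partition the indices. By (6), $\sum_{i\in I_p}\varphi_i^2\le4^{p+1}$.

Put $G_pf=f_{I_p}+2\sum_{p'>p}f_{I_{p'}}$. Telescoping the squares of the tails gives $f^2=\sum_pf_{I_p}\,G_pf$, with uniform convergence. Define
$$(F_nf)_i=(P_n-P)[\omega\,\varphi_i\,G_pf]\qquad(i\in I_p).$$
Then $(P_n-P)[\omega f^2]=\sum_if_i(F_nf)_i$, and Cauchy–Schwarz gives the first claim.

For the second, use $P[\omega^2u^2]\le A_0\|u\|^2$ to get
$$n\,\mathbb E\|F_nf\|_{\ell^2}^2\le A_0\sum_p4^{p+1}\|G_pf\|^2\le16A_0\sum_{p'}\|f_{I_{p'}}\|^2\sum_{p\le p'}4^p\le\frac{64}{3}A_0B\|f\|_c^2 .$$
The last claim follows by summing over $f=(b_l)_I$, because $\sum_l\|(b_l)_I\|_c^2=\tau_I^2$. $\square$

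We also need symmetrization with an offset, as in Liang et al. (2015). For a family $(f_v)$ and $\eta>0$,
$$\mathbb E\sup_{v\in V}\{\pm(P_n-P)f_v-\eta\Gamma(v)\}\le\sqrt{2\pi}\;\mathbb E\sup_{v\in V}\Big\{\frac1n\sum_jg_jf_v(X_j,Y_j)-\frac{\eta\,\Gamma(v)}{\sqrt{2\pi}}\Big\}.\tag{8}$$
To obtain this, introduce an independent sample and random signs, and assign half of the offset to each sample. Then replace the signs by Gaussians, using Jensen's inequality and $\mathbb E|g_j|=\sqrt{2/\pi}$.

**Lemma 3.** *Let $\zeta$ be a function of one observation with $\mathbb E[\zeta^2+\zeta^4\mid X]\le A_0\beta(X)$. If $\tau_I<\infty$ and $\eta>0$, then*
$$\mathbb E\sup_{v\in V}\Big\{\frac1n\sum_jg_j\zeta_jv_I(X_j)-\eta\Gamma(v)\Big\}\le\frac An\Big(\frac{M_I}\eta+\tau_I\Big).$$
*The same bound holds for $\mathbb E\sup_{v\in V}\{|(P_n-P)[\zeta v_I]|-\eta\Gamma(v)\}$. Here $A$ depends only on $A_0$ and $B$.*

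*Proof.* Condition on the data. The increment between $v$ and $v'$ has variance $n^{-1}P_n[\zeta^2f^2]$, where $f=(v-v')_I$. Lemma 2 with $\omega=\zeta^2$ gives
$$P_n[\zeta^2f^2]\le(A_0+1)\|f\|^2+\|F_nf\|_{\ell^2}^2 .$$

By (T3), we may replace the process by
$$\sqrt{(A_0+1)/n}\,\langle g_I,v\rangle+n^{-1/2}\langle g',F_nv_I\rangle_{\ell^2}-\eta\Gamma(v),$$
where $g_I$ is white noise and $g'$ is an independent standard normal sequence.

By (7), the first and third terms together have expected supremum at most $(A_0+1)M_I/(\eta n)$. The second has expected supremum at most $2\hat\tau_I/\sqrt n$. Averaging over the data proves the first claim.

The second claim follows by applying (8) with both signs. Each of the two suprema is nonnegative because $0\in V$, so their maximum is at most their sum. $\square$

We now prove Theorem 1. Let
$$\ell_v=\tfrac12\beta(X)\big[(Y-r^\circ(X)-v(X))^2-(Y-r^\circ(X))^2\big],$$
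so that $P\ell_v=\Gamma(v)$. For $\hat v=\hat r_n-r^\circ$, condition (4) gives $P_n\ell_{\hat v}\le\kappa/2$. Hence
$$L(\hat r_n)-L(r^\circ)\le4\sup_{v\in V}\{(P-P_n)\ell_v-\tfrac12\Gamma(v)\}+2\kappa .$$

With $\zeta=\beta(X)(|Y|+\sqrt B)$, we have $|\ell_v-\ell_{v'}|\le\zeta\,|v(X)-v'(X)|$. By (8) and (T3), it suffices to bound
$$\mathbb E\sup_{v\in V}\Big\{\frac1n\sum_jg_j\zeta_jv(X_j)-\frac{\Gamma(v)}{2\sqrt{2\pi}}\Big\}.$$

Take $I=\{i:c_i^2\ge1/n\}$. The definition (1) gives
$$\tau_I^2\le2\Lambda_n^2,\qquad\sum_l\|b_l-(b_l)_I\|^2\le2\Lambda_n^2/n .$$
Split $v=v_I+(v-v_I)$. By Lemma 3, the first part together with the offset contributes at most $A(M_I+\Lambda_n)/n$. By Cauchy–Schwarz in $\mathcal H_k$, the second part contributes at most
$$2\Big(\frac1n\sum_lP\big[\zeta^2(b_l-(b_l)_I)^2\big]\Big)^{1/2}\le\frac{A\Lambda_n}n .$$
Finally, Lemma 1 gives $M_I\le30\Lambda_n/\alpha$ with probability at least $1-\alpha$. $\square$

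### A.3 Proof of Theorem 2

Since $\Lambda<\infty$, the operator $K$ vanishes on $\ker C$. Thus $V$ lies in the closed span of the $\varphi_i$, and $\Lambda^2=\sum_ia_i^2/c_i^2$.

Let $M$ be $M_I$ for the full index set. The subscripts $\le N$ and $>N$ denote the corresponding index sets. By Jensen's inequality, $M_I$ is monotone in $I$. Since $\tau_{>N}\to0$, Lemma 1 shows that almost surely
$$M<\infty\qquad\text{and}\qquad M_{>N}\downarrow0.\tag{9}$$

**Quadratic growth.** For $v\in V$ and every $\epsilon>0$, (7) gives
$$M_I\epsilon^2\ge\mathbb E_g\big(\epsilon\langle g_I,v\rangle-\Gamma(v)\big)_+\ge\frac{\epsilon\|v_I\|}{\sqrt{2\pi}}-\Gamma(v).$$
Optimizing over $\epsilon$ yields
$$\|v_I\|^2\le8\pi M_I\,\Gamma(v).\tag{10}$$
This proves (a). It also implies
$$\Psi(h_{>N})\le2\pi M_{>N}\|h\|^2.\tag{11}$$

**Construction of $D$.** The first $N$ coordinates of $\delta$ have a Lebesgue density and are independent of the others. By (T1) and Fubini's theorem, almost surely, for every $N$,
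$$\Psi(h)=\tfrac12\langle h,D_Nh\rangle+o(\|h\|^2)\qquad\text{on }\mathrm{span}\{\varphi_i:i\le N\}.$$
There is no linear term because $\Psi\ge0=\Psi(0)$.

The matrices $D_N$ are positive semidefinite and mutually consistent. Fatou's lemma and (7) give $\mathrm{tr}\,D_N\le2M$. They therefore define an operator $D$ with $\mathrm{tr}\,D\le2M$, which we set to zero on $\ker C$.

**Expansion in all directions.** For $\eta\in(0,1)$, convexity gives
$$\Psi(h)\le(1-\eta)\Psi\Big(\frac{h_{\le N}}{1-\eta}\Big)+\eta\Psi\Big(\frac{h_{>N}}\eta\Big),$$
$$\Psi(h)\ge(1+\eta)\Psi\Big(\frac{h_{\le N}}{1+\eta}\Big)-\eta\Psi\Big(-\frac{h_{>N}}\eta\Big).$$
By (11), the last term in each line is at most $2\pi M_{>N}\|h\|^2/\eta$ in absolute value. Also $D_N\to D$ in operator norm. Let $\|h\|\to0$, then $N\to\infty$, and then $\eta\to0$. Using (9), we obtain
$$\Psi(h)=\tfrac12\langle h,Dh\rangle+o(\|h\|^2)\qquad\text{in }L^2(q_1).\tag{12}$$

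**Nearest points.** Let $r^\circ+v_h$ be a nearest point of $R+h$. Then $v_h$ attains the supremum defining $\Psi(h)$. For fixed $t\in(0,1)$ and $\|f\|=t\|h\|$,
$$\langle f,v_h\rangle\le\Psi(h+f)-\Psi(h)=\langle f,Dh\rangle+\tfrac12\langle f,Df\rangle+o(\|h\|^2).$$
Choose $f$ in the direction of $v_h-Dh$. Since $t$ is arbitrary, $\|v_h-Dh\|=o(\|h\|)$.

Finally, $r^\circ$ remains a nearest point along the segment from $R$ to $r^\circ$. Thus $\Psi(-t(R-r^\circ))=0$ for $t\in[0,1]$. By (12) and positivity of $D$, we conclude that $D^{1/2}(R-r^\circ)=0$. $\square$

### A.4 Proof of Theorem 3

Fix a bounded $R$ for which the conclusions of Sec. A.3 hold. We treat $\hat r_n$ and $\hat r_n^U$ together by including $U$ in the observation, with $U\equiv1$ in the first case. Write $\hat v$ for the calibrated output minus $r^\circ$. Put
$$\zeta=U\beta(X)(Y-r^\circ(X)),\qquad H_n(v)=(P_n-P)[\zeta v],\qquad Q_n(v)=(P_n-P)[U\beta v^2].$$
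Half the difference between the empirical errors of $r^\circ+v$ and $r^\circ$ is
$$\Delta_n(v)=\Gamma(v)-H_n(v)+\tfrac12Q_n(v).$$

**Choice of truncation.** Let
$$\varrho(u)=\sup_{0<\|h\|\le u}\frac{|\Psi(h)-\frac12\langle h,Dh\rangle|}{\|h\|^2},$$
which tends to zero with $u$ by (12). Choose $N=N_n\to\infty$ so slowly that
$$N=o(n^{1/2}),\qquad N\varrho(n^{-1/4})\to0,\qquad\sum_{i\le N}c_i^{-2}=O(n^{1/2}).$$
By (9), we can then choose $\eta=\eta_n\to0$ with
$$(M_{>N}+\tau_{>N}+n^{-1/4})/\eta\to0 .$$

Set $h_n=\sum_{i\le N}H_n(\varphi_i)\varphi_i$. Then $H_n(v)=\langle h_n,v\rangle+H_n(v_{>N})$ and $\|h_n\|^2=O_p(N/n)$.

**The remainders.** Lemma 3 gives
$$\sup_{v\in V}\{|H_n(v_{>N})|-\tfrac\eta2\Gamma(v)\}=o_p(1/n).$$

Apply Lemma 2 with $\omega=U\beta$, and put $\phi_n^2=\sum_{i\le N}\|F_n\varphi_i\|_{\ell^2}^2$. Then $\phi_n=O_p(n^{-1/4})$. Using (10),
$$\tfrac12|Q_n(v)|\le\tfrac12\phi_n\|v\|^2+\hat\tau_{>N}\|v\|\le\Big(4\pi M\phi_n+\frac\eta4\Big)\Gamma(v)+\frac{8\pi M\hat\tau_{>N}^2}{\eta}.$$
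The last term is $o_p(1/n)$, and $4\pi M\phi_n\le\eta/4$ with probability tending to one. On that event, uniformly in $v\in V$,
$$|\Delta_n(v)-\Gamma(v)+\langle h_n,v\rangle|\le\eta\Gamma(v)+o_p(1/n).\tag{13}$$

**The leading term.** Let $\chi(x)=\sum_i\varphi_i(x)D^{1/2}\varphi_i$. The series converges in mean square, and $\int\|\chi(x)\|^2dq_1(x)=\mathrm{tr}\,D$. Moreover $P[\zeta\chi]=D^{1/2}(R-r^\circ)=0$.

Put $Z_n=P_n[\zeta\chi]$. Then $Z_n=O_p(n^{-1/2})$, and
$$n\,\mathbb E\|Z_n-D^{1/2}h_n\|^2\le A\sum_{i>N}\langle\varphi_i,D\varphi_i\rangle\to0 .$$
By the choice of $N$, uniformly over $\|f\|\le n^{-1/2}$ and $z\in[1/2,2]$,
$$\sup_{v\in V}\{\langle h_n+f,v\rangle-z\Gamma(v)\}=z\Psi\Big(\frac{h_n+f}z\Big)=\frac{\|Z_n+D^{1/2}f\|^2}{2z}+o_p(1/n).\tag{14}$$

**The calibrated output.** By (4) and (13), up to errors $o_p(1/n)$,
$$\langle h_n,\hat v\rangle-(1-\eta)\Gamma(\hat v)\ \ge\ -\Delta_n(\hat v)\ \ge\ \sup_{v\in V}\{\langle h_n,v\rangle-(1+\eta)\Gamma(v)\}.$$
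Apply (14) with $f=0$ and $z=1\pm\eta$. This gives
$$\langle h_n,\hat v\rangle-(1-\eta)\Gamma(\hat v)=\tfrac12\|Z_n\|^2+o_p(1/n),\tag{15}$$
and the same expansion for $-\Delta_n(\hat v)$.

Now bound the supremum in (14) from below by its value at $\hat v$, with $z=1-\eta$, and subtract (15). Uniformly over $\|f\|\le n^{-1/2}$,
$$\langle f,\hat v-D^{1/2}Z_n\rangle\le\tfrac12\|D\|\,\|f\|^2+o_p(1/n).$$
Take $f$ of norm $tn^{-1/2}$ in the direction of $\hat v-D^{1/2}Z_n$. Since $t\in(0,1)$ is arbitrary,
$$\hat v=D^{1/2}Z_n+o_p(n^{-1/2}).\tag{16}$$

We have $D^{1/2}\chi(x)=D(\cdot,x)$. For $U\equiv1$, (T5) shows that $\sqrt nZ_n$ converges in law to $N(0,D^{1/2}\Sigma D^{1/2})$. This proves (a).

**The excess error.** The same subtraction, with $f=0$ and a fixed $z$, gives
$$(1-\eta-z)\,\Gamma(\hat v)\le\frac{1-z}{2z}\|Z_n\|^2+o_p(1/n).$$
For $z<1$ this bounds $\Gamma(\hat v)$ from above, and for $z>1$ it bounds it from below. Letting $z\to1$ from both sides yields
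$$2\Gamma(\hat v)=\|Z_n\|^2+o_p(1/n).$$
The quantity $-2\Delta_n(\hat v)$ has the same expansion, which proves (b).

**The bootstrap.** Subtracting the two instances of (16) gives
$$\sqrt n(\hat r_n^U-\hat r_n)=\frac1{\sqrt n}\sum_j(U_j-1)\,\beta(X_j)(Y_j-r^\circ(X_j))\,D(\cdot,X_j)+o_p(1).$$
By Markov's inequality, the remainder is also negligible conditionally on the data, in probability. The variables $U_j-1$ are independent random signs, so (T5) proves (c). $\square$

### A.5 Proof of Theorem 4

Write $R_i=c_i\xi_i$. For numbers $w_i\ge0$ with $\sum_iw_i^2/a_i^2\le1$, consider the simulator
$$r(\cdot,\theta)=\sum_i\theta_iw_i\varphi_i,\qquad\theta\in\{-1,1\}^{\mathbb N}.$$
It satisfies Assumption 2. Almost surely its optimal output is unique and is given by $\theta_i=\mathrm{sign}\,R_i$. Moreover,
$$L(r(\cdot,\theta))-L(r^\circ)=4\sum_iw_i|R_i|\,\mathbf 1\{\theta_i\ne\mathrm{sign}\,R_i\}.\tag{17}$$
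If two systems differ only in the sign of $R_i$, the Kullback–Leibler divergence between their laws for $n$ observations is $2nR_i^2$.

**Part (a).** Since $(a_i/c_i)\notin\ell^2$, we can choose $w_i>0$ with
$$\sum_iw_i^2/a_i^2\le1,\qquad\sum_iw_i/c_i=\infty .$$
Then $\sum_i\Pr(|R_i|\le\epsilon w_i)=\infty$ for every $\epsilon>0$. By the second Borel–Cantelli lemma, almost surely there are indices $i_1<i_2<\cdots$ with $|R_{i_m}|\le\min(1,w_{i_m}/m)$. They can be chosen as functions of $(|R_i|)_i$.

Condition on $(|R_i|)_i$. The sign sequence $\sigma$ remains uniform on $\{-1,1\}^{\mathbb N}$. Put $n_m=\lceil R_{i_m}^{-2}\rceil$ and
$$p_m(\sigma)=\Pr\big(\|\tilde r_{n_m}-r^\circ\|\ge w_{i_m}\mid\sigma\big).$$
We have $n_m\to\infty$ and $\sqrt{n_m}\,w_{i_m}\ge m$. Hence $\sqrt n$-consistency at $\sigma$ forces $p_m(\sigma)\to0$.

Let $\sigma^{(m)}$ be $\sigma$ with coordinate $i_m$ reversed. The two targets are at distance $2w_{i_m}$, and the divergence is at most $4$. By (T4),
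$$p_m(\sigma)+p_m(\sigma^{(m)})\ge\tfrac12e^{-4}.\tag{18}$$

Suppose that $p_m\to0$ on a set of positive measure. Then, for some $m_0$, the set
$$E=\{\sigma:p_m(\sigma)<\tfrac14e^{-4}\text{ for all }m\ge m_0\}$$
has positive measure. Approximating $E$ by a cylinder set shows that
$$\Pr(\sigma\in E,\ \sigma^{(m)}\in E)\to\Pr(E)>0.$$
This contradicts (18). Integrating over $(|R_i|)_i$ proves (a).

**Part (b).** Here $a_i=i^{-s/d}$ and $c_i=i^{-\nu/d-1/2}$. Let $N=\lceil n^{d/(2\nu+d)}\rceil$. Set $w_i=a_{2N}/\sqrt N$ for $N<i\le2N$, and $w_i=0$ otherwise. On this block $nc_i^2\le1$.

Let $\mathcal E$ be the excess error (17) of $\tilde\theta_n$, and put $\mu=\sum_iw_ic_i$. Fix $i$ in the block, and condition on $|R_i|$ and on all other coordinates. By (T4), the probability of a wrong $i$-th sign is at least $\frac14e^{-2\xi_i^2}$. Therefore
$$\mathbb E\mathcal E\ge\mu\,\mathbb E\big[|\xi_1|e^{-2\xi_1^2}\big].$$
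Minkowski's inequality gives $\mathbb E\mathcal E^2\le16\mu^2$.

By the Paley–Zygmund inequality, $\mathcal E$ exceeds a fixed positive multiple of $\mu$ with probability bounded below by a positive absolute constant. Finally,
$$\mu\asymp N^{-(s+\nu)/d}\asymp n^{-(s+\nu)/(2\nu+d)},$$
which proves (b). $\square$
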